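# Stochastic Consensus Optimization without Double Sampling: Convergence Analysis under an Annealed Hamiltonian Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus optimization is run in practice on one minibatch per step, which biases its Hamiltonian term. The existing stochastic theory [Loizou et al., 2021] removes the bias by drawing a second, independent batch. We ask whether this second batch is needed, and show that a step-size schedule can replace it. If the Hamiltonian step-size decays geometrically while the descent-ascent step-size stays fixed, the bias cancels. On quadratic games, including bilinear ones, one sample per step gives last-iterate squared error $O(\log^4N/N)$. On a class of smooth and possibly non-monotone games, a fixed batch size gives rates arbitrarily close to $1/N$. We prove that a factor $\log^2N$ is unavoidable, and that schedules which ignore the horizon attain exactly $\Theta(k^{-1/2})$. The second batch also has a polynomial cost. With condition number $\kappa$, the biased method has noise-independent complexity $\tilde O(\kappa^2)$. The unbiased one needs order $\kappa^4$ samples with batch size one, and order $\kappa^3$ with the best sampling.

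## 1 Introduction

We study the finite-sum problem

$$\text{find } x^*\in\mathbb R^d \text{ with } \xi(x^*)=\frac1n\sum_{i=1}^n\xi_i(x^*)=0. \tag{1}$$

For a zero-sum game with payoffs $g_i$, the components are $\xi_i=(\nabla_{x_1}g_i;-\nabla_{x_2}g_i)$. We assume *variational stability*: $\langle\xi(x),x-x^*\rangle\ge0$ for all $x$. This allows bilinear games, on which gradient descent-ascent fails.

Consensus optimization [Mescheder et al., 2017] adds to descent-ascent a gradient step on the Hamiltonian $\mathcal H=\frac12\|\xi\|^2$. Its gradient is the product $J^\top\xi$, where $J$ is the Jacobian of $\xi$, and estimating both factors from one minibatch introduces a bias. Mescheder et al. computed this bias and reported that batches of 64 usually work regardless.

The analyses of Azizian et al. [2020] and Abernethy et al. [2021] are deterministic. Loizou et al. [2021] gave the first stochastic guarantees, for a method called stochastic consensus optimization (SCO). Following Loizou et al. [2020], SCO estimates the two factors from independent batches.

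We know of no rate for the original method in the regime where the Hamiltonian term is needed. There, keeping the term moves the limit away from $x^*$, while removing it takes away the only source of contraction. This leads to our question:

> *Does consensus optimization need its second batch, and what does that batch cost?*

**Main Contributions.**

- On quadratic games, a geometrically decaying Hamiltonian step-size makes the original method converge to $x^*$ at rate $\tilde O(1/N)$, already with one sample per step (Theorem 4.1). It needs no averaging, restarts or additional memory.
- On a class of $C^{p+1}$ games, the same device gives the rate $\tilde O(N^{-p/(p+1)})$ with a batch size independent of the accuracy (Theorem 4.3).
- We show what remains of the bias. It costs at least a factor $\log^2N$, and it limits horizon-free schedules to the rate $k^{-1/2}$, which is attained (Theorems 4.3 and 4.4).
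- We determine the linear rate of SCO on quadratic games for every batch size (Theorem 5.1). Its minibatch speed-up is quadratic, yet it stays polynomially more expensive than the biased method.

**Table 1.** Quadratic games with condition number $\kappa$. The second column omits logarithms and assumes $n\ge\kappa^2$ and $\gamma_k\le2/L^2$. Entries marked † are from Loizou et al. [2020].

| Method | Samples, no noise at $x^*$ | Error, horizon $N$ known | Error, horizon-free |
|---|---|---|---|
| Two batches of size 1 | $\Theta(\kappa^4)$ | $O(1/N)$† | $O(1/k)$† |
| Two batches, best sampling | $\Theta(\kappa^3)$ | $O(1/N)$† | $O(1/k)$† |
| One batch of size 1 | $O(\kappa^2)$ | $\Omega(\log^2N/N)$, $O(\log^4N/N)$ | $\Theta(k^{-1/2})$ |

## 2 Arbitrary Sampling: One Batch or Two

We use the sampling vectors of Gower et al. [2019]. These are random $v\in\mathbb R^n_+$ with law $\mathcal D$ and $\mathbb Ev_i=1$. Write

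$$\xi_v=\frac1n\sum_iv_i\xi_i,\qquad J_v=\nabla\xi_v,\qquad\sigma^2=\mathbb E\|\xi_v(x^*)\|^2 .$$

In *$b$-minibatch sampling*, $\xi_v$ is the average over a uniformly random set of $b$ components. Its variance is $\beta$ times that of one component, where

$$\beta=\frac{n-b}{b(n-1)}.$$

SCO draws independent $u,v\sim\mathcal D$ at each step and sets

$$x^{k+1}=x^k-\alpha_k\xi_v(x^k)-\frac{\gamma_k}2\left[J_u^\top\xi_v+J_v^\top\xi_u\right](x^k). \tag{2}$$

The original method, which we call *single-batch consensus optimization* (SBCO), draws only $v$:

$$x^{k+1}=x^k-\alpha_k\xi_v(x^k)-\gamma_kG_v(x^k),\qquad G_v=J_v^\top\xi_v. \tag{3}$$

Step-sizes are deterministic and nonnegative throughout. Let $G=\mathbb EG_v=\nabla\frac12\mathbb E\|\xi_v\|^2$. For minibatch sampling,

$$G=\nabla\mathcal H+\beta\nabla\mathcal V,\qquad\mathcal V=\frac1{2n}\sum_i\|\xi_i-\xi\|^2 . \tag{4}$$

In general $G(x^*)\neq0$, so $x^*$ is not a fixed point of the expected update.

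## 3 Assumptions and Connection to Expected Co-coercivity

The analysis of SCO in Loizou et al. [2021] uses expected co-coercivity,

$$\mathbb E\|\xi_v(x)-\xi_v(x^*)\|^2\le\ell_\xi\langle\xi(x),x-x^*\rangle, \tag{EC}$$

and quasi-strong convexity of the Hamiltonian,

$$\langle\nabla\mathcal H(x),x-x^*\rangle\ge\mathcal H(x)+\tfrac{\mu_{\mathcal H}}2\|x-x^*\|^2 . \tag{5}$$

Together they imply $\langle\xi(x),x-x^*\rangle\ge(\mu_{\mathcal H}/\ell_\xi)\|x-x^*\|^2$ (Appendix A). Descent-ascent then converges by itself, and $\gamma_k=0$ would answer our question trivially. We therefore do not assume (EC), and work in the following two settings.

> **Assumption 3.1 (Quadratic games).** The components are $\xi_i(x)=A_i(x-x^*)+\zeta_i$ with $\|A_i\|\le L$. The mean $A$ of the $A_i$ satisfies $A+A^\top\succeq0$ and $A^\top A\succeq\mu_{\mathcal H}I$, where $\mu_{\mathcal H}>0$. We set $\kappa=L/\sqrt{\mu_{\mathcal H}}$.

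The components need not be monotone. The matrix $A_i$ and the vector $\zeta_i$ may be correlated, and this correlation is what makes $G(x^*)$ nonzero.

> **Assumption 3.2 (Smooth games of order $p\ge1$).**
>
> (a) The vector $v$ is bounded. Each $\xi_i$ is differentiable, Lipschitz, and $C^{p+1}$ near $x^*$. Each $\langle\xi_i,\xi_j\rangle$ has a Lipschitz gradient.
>
> (b) The matrix $J_*=J(x^*)$ is invertible. For some $\bar\mu>0$, we have $\langle G(x)-G(x^*),x-x^*\rangle\ge\bar\mu\|x-x^*\|^2$ for all $x$.
>
> (c) Either $\xi$ is monotone, or $\xi$ is variationally stable, $J$ is $S$-Lipschitz and $S\|J_*^{-1}G(x^*)\|<\bar\mu$.

Parts (b) and (c) follow from (5) once the batch size exceeds a constant.

> **Proposition 3.3.** Suppose that part (a), variational stability and (5) hold, and that $J$ is $S$-Lipschitz. Let $\nabla\mathcal V$ be $L_{\mathcal V}$-Lipschitz. Then $b$-minibatch sampling satisfies Assumption 3.2 whenever
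> $$b>\frac{L_{\mathcal V}}{\mu_{\mathcal H}}+\frac{S\|\nabla\mathcal V(x^*)\|}{\mu_{\mathcal H}^{3/2}}.$$

## 4 Single-Batch Consensus Optimization

### 4.1 Convergence Analysis

Let $R=\|x^0-x^*\|$.

> **Theorem 4.1 (Quadratic games).** Let Assumption 3.1 hold. Let $\mathcal D$ satisfy $\|J_v\|\le L$ almost surely, as $b$-minibatch sampling does for every $b\ge1$. Fix integers $\Lambda\ge1$ and $N\ge512\kappa^2\Lambda^4$, and set
> $$\alpha_k=\frac{8\Lambda^2}{N\sqrt{\mu_{\mathcal H}}},\qquad\gamma_k=\frac{8\Lambda^2}{N\mu_{\mathcal H}}\,e^{-\Lambda k/N}.$$
> Then SBCO satisfies
> $$\mathbb E\|x^N-x^*\|^2\le1400\,\kappa^4e^{-2\Lambda}\left(R^2+\frac{\sigma^2}{\mu_{\mathcal H}}\right)+4500\,\frac{\kappa^2\Lambda^4\sigma^2}{\mu_{\mathcal H}N}.$$

Taking $\Lambda=\lceil\log N\rceil$ gives the rate $O(\log^4N/N)$. Making each term at most $\varepsilon/2$ gives the complexity.

> **Corollary 4.2.** For $\varepsilon\le R^2$, SBCO with one sample per step reaches $\mathbb E\|x^N-x^*\|^2\le\varepsilon$ with
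> $$N=O\left(\kappa^2\Big(1+\frac{\sigma^2}{\mu_{\mathcal H}\varepsilon}\Big)\log^4\frac{2\kappa(R^2+\sigma^2/\mu_{\mathcal H})}{\varepsilon}\right).$$

Up to logarithms, the noise term matches the bound $L^2\sigma^2/(\mu_{\mathcal H}^2\varepsilon)$ that Loizou et al. [2020, 2021] give for the unbiased Hamiltonian step.

Both parts of the update are essential. On the games of Appendix D, the mean iterate stays at distance at least one from $x^*$ if all $\gamma_k$ vanish, and also if all $\alpha_k$ vanish. For SCO under mere variational stability, Loizou et al. [2021] recommend $\alpha_k=0$. For SBCO, the descent-ascent term is what removes the bias.

To see why, write $\lambda=\gamma_k/\alpha_k$. The expected update has its equilibrium at distance $O(\lambda)$ from $x^*$, and the iterates follow it while $\lambda$ decreases. Once $\lambda$ is small, nothing damps the oscillations around this equilibrium. However, a slow and smooth change of $\lambda$ hardly excites them. The same mechanism works for nonlinear games.

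> **Theorem 4.3 (Smooth games).** Let Assumption 3.2 hold.
>
> (a) *Known horizon.* Put $\theta=(\log^2N/N)^{1/(2p+2)}$ and
> $$\alpha_k=\frac{\log N}{\theta N},\qquad\gamma_k=\frac1{\theta N}\Big(1-\frac{\log N}N\Big)^k .$$
> Then $\mathbb E\|x^N-x^*\|^2=O\big((\log^2N/N)^{p/(p+1)}\big)$ as $N\to\infty$.
>
> (b) *Horizon-free.* If $\alpha_k=(k+1)^{-3/4}$ and $\gamma_k=c/(k+1)$ with $c$ large enough, then $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$.

The hidden constants depend on the game, $\mathcal D$, $p$, $x^0$ and $c$. The schedule in (a) depends only on $N$ and $p$.

### 4.2 Lower Bounds

Both the logarithms and the use of the horizon are forced by the bias.

> **Theorem 4.4.** There is a family of bilinear games on $\mathbb R^2$, indexed by $\omega\in[1,2]$, satisfying Assumption 3.1 with $n=4$, $L^2=10$, $\mu_{\mathcal H}=1$ and $\sigma^2\le26$, and there is a starting point with $R=1$, such that SBCO with $b=1$ obeys the following.
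>
> (a) There are absolute constants $c_0>0$ and $N_0$ such that, for all $N\ge N_0$ and all step-sizes with $\gamma_k\le2/L^2$,
> $$\max_\omega\ \mathbb E\|x^N-x^*\|^2\ge c_0\frac{\log^2N}N .$$
>
> (b) For $\omega=1$ and all infinite step-size sequences,
> $$\limsup_{k\to\infty}\sqrt k\;\mathbb E\|x^k-x^*\|^2\ge\frac1{25}.$$

Part (b) covers all polynomially decaying step-sizes and all switching rules from a constant to a decreasing step-size. It shows that Theorem 4.3(b) is sharp.

## 5 The Cost of the Second Batch

We now find the linear rate of SCO. It is already determined by problems with $\sigma=0$.

> **Theorem 5.1.** Consider games satisfying Assumption 3.1 with all $\zeta_i=0$.
>
> (a) Let $K=(\kappa+\beta\kappa^2)^2$. With $b$-minibatch sampling, $\alpha_k=0$ and $\gamma_k=1/(\mu_{\mathcal H}K)$, SCO satisfies
> $$\mathbb E\|x^k-x^*\|^2\le(1+\beta\kappa^2)(1-1/K)^kR^2 .$$
>
> (b) Let $\kappa\ge3$ and let $n\ge\kappa^2$ be even. Let $\mathcal D$ be any sampling whose expected number of nonzero entries is $b$. There is a bilinear game on which, for all step-sizes,
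> $$\mathbb E\|x^k-x^*\|^2\ge(1-1/K')^kR^2,\qquad K'=\big(1+\beta(\kappa-1)^2\big)^2 .$$
> If all $\gamma_k\le2/L^2$, the bound also holds with $K'=\kappa^2/4$.

The larger of the two values of $K'$ is within an absolute factor of $K$. The condition $\gamma_k\le2/L^2$ is the usual stability limit, since a larger constant step diverges on the game $Lx_1x_2$.

**Optimal minibatch size.** For $b\le n/2$ we have $\beta\asymp1/b$. Ignoring logarithms, the total complexity of SCO is therefore

$$TC(b)\asymp bK\asymp\frac{\kappa^4}b+b\kappa^2 .$$

For $b\ll\kappa$, the iteration count falls like $1/b^2$. The optimal batch size is $b^*\asymp\kappa$, with cost $\kappa^3$, and by part (b) no other sampling improves on it.

An analysis through expected smoothness gives only $\kappa^4$ for every $b\le n/2$ (Remark E.1). We obtain the improvement by showing that the two-batch estimator satisfies (EC) in a different norm, which depends on $b$.

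## 6 Conclusion and Future Directions of Research

Consensus optimization does not need an unbiased Hamiltonian gradient. On quadratic games with a known horizon, the bias costs a polylogarithmic factor, while removing it by double sampling costs a factor of at least $\kappa$ in the noise-independent term.

Three questions remain open: the exact power of the logarithm, the sharpness of the exponent $p/(p+1)$, and the dependence on conditioning for nonlinear games. Our lower bounds concern the iterations (2) and (3). We do not claim that Corollary 4.2 is optimal among all algorithms.

## References

- J. Abernethy, K. A. Lai, A. Wibisono. Last-iterate convergence rates for min-max optimization. *ALT*, 2021.
- W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. *AISTATS*, 2020.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
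- A. M. Dykhne. Adiabatic perturbation of discrete spectrum states. *Soviet Physics JETP*, 1962.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. *NeurIPS*, 2019.
- R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richtárik. SGD: general analysis and improved rates. *ICML*, 2019.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively. *NeurIPS*, 2020.
- J. Koshal, A. Nedić, U. V. Shanbhag. Regularized iterative stochastic approximation methods for stochastic variational inequality problems. *IEEE Trans. Automatic Control*, 2013.
- A. Lenard. Adiabatic invariance to all orders. *Annals of Physics*, 1959.
- C. J. Li, Y. Yu, N. Loizou, G. Gidel, Y. Ma, N. Le Roux, M. I. Jordan. On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging. *AISTATS*, 2022.
- N. Loizou, H. Berard, A. Jolicoeur-Martineau, P. Vincent, S. Lacoste-Julien, I. Mitliagkas. Stochastic Hamiltonian gradient methods for smooth games. *ICML*, 2020.
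- N. Loizou, H. Berard, G. Gidel, I. Mitliagkas, S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games. *NeurIPS*, 2021.
- L. Mescheder, S. Nowozin, A. Geiger. The numerics of GANs. *NeurIPS*, 2017.
- A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*, 1984.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- K. Roth, A. Lucchi, S. Nowozin, T. Hofmann. Stabilizing training of generative adversarial networks through regularization. *NeurIPS*, 2017.
- R. S. Sutton, C. Szepesvári, H. R. Maei. A convergent O(n) algorithm for off-policy temporal-difference learning with linear function approximation. *NeurIPS*, 2008.
- T. Yoon, N. Loizou. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182, 2026.

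# Supplementary Material

Appendix A proves the claims of Section 3. Appendices B to E prove the four theorems, and Appendix F discusses further related work. We translate so that $x^*=0$.

## A Proofs of Results on the Assumptions

Put $\phi(t)=\mathcal H(tx)$. Condition (5) gives $(\phi(t)/t)'\ge\frac{\mu_{\mathcal H}}2\|x\|^2$. Integrating over $(0,1]$ and then using (5) again, we get

$$\|\xi(x)\|^2\ge\mu_{\mathcal H}\|x\|^2,\qquad\langle\nabla\mathcal H(x),x\rangle\ge\mu_{\mathcal H}\|x\|^2 . \tag{6}$$

Under (EC), Jensen's inequality gives $\ell_\xi\langle\xi(x),x\rangle\ge\|\xi(x)\|^2\ge\mu_{\mathcal H}\|x\|^2$, as claimed in Section 3.

**Proof of Proposition 3.3.** The first inequality in (6) gives $\|J_*^{-1}\|\le\mu_{\mathcal H}^{-1/2}$. By the second and (4), part (b) holds with $\bar\mu=\mu_{\mathcal H}-\beta L_{\mathcal V}$. Moreover $G(0)=\beta\nabla\mathcal V(0)$. Since $\beta\le1/b$, the condition on $b$ gives $S\|J_*^{-1}G(0)\|<\bar\mu$. ∎

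## B Proof of Theorem 4.1

Dividing all $\xi_i$ by $\sqrt{\mu_{\mathcal H}}$, we may assume $\mu_{\mathcal H}=1$ and $L=\kappa$. Put $h=\Lambda/N$. Then $\alpha_k=\alpha=8\Lambda h$ and $\gamma_k=\alpha e^{-hk}$, and the condition on $N$ gives

$$\alpha\kappa^2\le\frac1{64},\qquad\alpha^2\kappa^2N\le\frac18,\qquad\sum_{k=0}^{N-1}\gamma_k\ge\sum_{k=1}^N\gamma_k=\alpha\frac{1-e^{-\Lambda}}{e^h-1}\ge4\Lambda . \tag{7}$$

Write $\xi_v(x)=A_vx+\zeta_v$. Then $G(x)=Mx+c$, where $M=\mathbb EA_v^\top A_v$ and $c=\mathbb EA_v^\top\zeta_v$. We have $I\preceq A^\top A\preceq M\preceq\kappa^2I$. For $z\in\mathbb C^d$ let $\|z\|_M^2=\mathbb E\|A_vz\|^2$. By Cauchy–Schwarz,

$$|\langle c,z\rangle|\le\sigma\|z\|_M,\qquad\|Mz+c\|\le\kappa(\|z\|_M+\sigma).$$

We use the following estimate three times. Suppose that nonnegative numbers satisfy $y_{k+1}\le(1+2\alpha^2\kappa^2-g_k)y_k+r_k$ with $0\le g_k\le1/3$. The bracket is at most $(1-g_k)(1+3\alpha^2\kappa^2)$, and $(1+3\alpha^2\kappa^2)^{N+1}\le2$. Hence, for $l\le N+1$,

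$$y_l\le2y_0\prod_{j<l}(1-g_j)+2\sum_{k<l}r_k\prod_{k<j<l}(1-g_j). \tag{8}$$

Also, $\sum_{k<l}g_k\prod_{k<j<l}(1-g_j)\le1$ by telescoping.

**Step 1: the mean dynamics is stable for complex weights.** For $s\in\mathbb C$ define

$$T_k^s(z)=z-\alpha Az-e^{-s}\gamma_k(Mz+c),\qquad m_k(s)=T^s_{k-1}\circ\dots\circ T_0^s(x^0).$$

Each $m_k$ is an entire function of $s$, and $m_k(0)=\mathbb Ex^k$.

Let $|s|\le1/2$ and $g_k=|e^{-s}|\gamma_k$. Then $\gamma_k/2\le g_k\le2\gamma_k$ and $\operatorname{Re}(e^{-s})\gamma_k\ge\frac78g_k$. Since $\operatorname{Re}\langle Az,z\rangle\ge0$, expanding the square gives

$$\|T_k^sz\|^2\le(1+2\alpha^2\kappa^2)\|z\|^2-\tfrac74g_k\|z\|_M^2+2g_k\sigma\|z\|_M+4g_k^2\kappa^2(\|z\|_M^2+\sigma^2).$$

Now $4g_k\kappa^2\le1/8$ and $2\sigma\|z\|_M\le\frac12\|z\|_M^2+2\sigma^2$. Therefore

$$\|T_k^sz\|^2\le(1+2\alpha^2\kappa^2)\|z\|^2-g_k\|z\|_M^2+3g_k\sigma^2 . \tag{9}$$

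By (8) and $M\succeq I$, for $k\le N$,

$$\|m_k(s)\|^2\le2R^2\prod_{j<k}(1-g_j)+6\sigma^2\le B^2,\qquad B^2:=2R^2+6\sigma^2 . \tag{10}$$

The linear part of $T_k^s$ satisfies (9) without the last term. By (7) and (8), the map $T_N^s\circ\dots\circ T_1^s$ is therefore $\sqrt2e^{-\Lambda}$-Lipschitz.

**Step 2: a shift in $s$ acts as one more iteration.** Let $f=m_N$. Because the schedule is geometric, $T_k^{s+h}=T_{k+1}^s$. So $f(s+h)$ and $T_N^s(f(s))$ are the images of $x^0$ and of $T_0^s(x^0)$ under the same map $T_N^s\circ\dots\circ T_1^s$. For $|s|\le1/2$ we have $\|T_0^s(x^0)-x^0\|\le3\alpha\kappa^2B$, and thus

$$\|T_N^s(f(s))-f(s+h)\|\le5\alpha\kappa^2Be^{-\Lambda}.$$

Since $\gamma_N=\alpha e^{-\Lambda}$, we also have

$$\|T_N^s(f(s))-(I-\alpha A)f(s)\|\le4\alpha\kappa^2Be^{-\Lambda}.$$

Combining these with $\|z\|\le\|Az\|$ gives

$$\|f(s)\|\le\frac{\|f(s+h)-f(s)\|}\alpha+9\kappa^2Be^{-\Lambda}\qquad(|s|\le1/2). \tag{11}$$

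**Step 3: the bias is exponentially small.** Let $F(r)=\max_{|s|\le r}\|f(s)\|$ and $\Delta=1/(2\Lambda)$. Then $h\le h/\alpha=\Delta/4$.

Take $\Delta\le r\le1/2$ and $|s|\le r-\Delta$. The segment $[s,s+h]$ lies at distance at least $3\Delta/4$ from the circle of radius $r$. Cauchy's estimate gives $\|f'\|\le4F(r)/(3\Delta)$ on this segment. By (11),

$$F(r-\Delta)\le\tfrac13F(r)+9\kappa^2Be^{-\Lambda}.$$

Apply this $\Lambda$ times, starting from $F(1/2)\le B$. The result is

$$\|\mathbb Ex^N\|=F(0)\le15\kappa^2Be^{-\Lambda}. \tag{12}$$

**Step 4: the variance.** Set $s=0$, $m_k=m_k(0)$, $w_k=x^k-m_k$ and $V_k=\mathbb E\|w_k\|^2$. Then

$$w_{k+1}=\big(I-(\alpha I+\gamma_kA_v^\top)A_v\big)w_k-\nu_k,$$

where $\nu_k$ is $(\alpha I+\gamma_kA_v^\top)\xi_v(m_k)$ minus its mean. The two terms on the right are orthogonal in $L^2$, because $w_k$ is centered and independent of $v$. Using $\|\alpha I+\gamma_kA_v^\top\|^2\le2\alpha^2+2\alpha\gamma_k\kappa^2$, we obtain

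$$V_{k+1}\le(1+2\alpha^2\kappa^2-\gamma_k)V_k+4(\alpha^2+\alpha\gamma_k\kappa^2)(\|m_k\|_M^2+\sigma^2).$$

Put $W_k=V_k+8\alpha\kappa^2\|m_k\|^2$. Add $8\alpha\kappa^2$ times (9), and bound the term $4\alpha^2\|m_k\|_M^2$ using $M\preceq\kappa^2I$ and (10). This gives

$$W_{k+1}\le\Big(1+2\alpha^2\kappa^2-\frac{\gamma_k}2\Big)W_k+8\alpha^2\kappa^2R^2\prod_{j<k}(1-\gamma_j)+28\alpha\kappa^2(\alpha+\gamma_k)\sigma^2 .$$

By (7), $\prod_{j<N}(1-\gamma_j/2)\le e^{-2\Lambda}$. Omitting one factor at most doubles this product. So (8) yields

$$V_N\le W_N\le5R^2e^{-2\Lambda}+56\kappa^2\sigma^2(\alpha^2N+2\alpha)\le5R^2e^{-2\Lambda}+4480\,\frac{\kappa^2\Lambda^4\sigma^2}N .$$

Adding the square of (12) proves the theorem. ∎

## C Proof of Theorem 4.3

Let $F_\lambda=\xi+\lambda G$ and $a=\|J_*^{-1}G(0)\|$. Put $S=0$ in the monotone case. Fix $\eta>0$ such that $\nu:=\bar\mu-\eta-S(a+\eta)>0$. By Assumption 3.2(a), $\xi_v$ and $G_v$ are Lipschitz uniformly in $v$, and $G$ is $C^p$ near $0$. The letter $C$ denotes constants independent of $k$ and $N$.

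> **Lemma C.1.** There is $\bar\lambda\in(0,1]$ with the following property. Let $0<\lambda\le\bar\lambda$, $\|y\|\le(a+\eta)\lambda$ and $y'=y-\alpha F_\lambda(y)+\alpha\rho$, where $\|\rho\|\le1$. Then one step of SBCO from any $x$, with step-sizes $\alpha$ and $\alpha\lambda$, satisfies
> $$\mathbb E\|x^+-y'\|^2\le(1-\nu\alpha\lambda+C\alpha^2)\|x-y\|^2+\frac{\alpha\|\rho\|^2}{\nu\lambda}+C\alpha^2 .$$

*Proof.* Put $w=x-y$. We first claim that $\langle\xi(x)-\xi(y),w\rangle\ge-S\|y\|\|w\|^2$. In the monotone case this is immediate. Otherwise it follows from $\langle\xi(w),w\rangle\ge0$ and

$$\xi(y+w)-\xi(y)-\xi(w)=\int_0^1\big(J(y+tw)-J(tw)\big)w\,dt .$$

Next, choose $r$ such that $\|\nabla G-\nabla G(0)\|\le\eta/2$ on the ball of radius $2r$. Choose $\bar\lambda$ so small that $\|y\|\le r$ and $2\operatorname{Lip}(G)\|y\|\le\eta r$. Then

$$\|G(y+w)-G(y)-G(w)+G(0)\|\le\eta\|w\| .$$

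For $\|w\|\le r$ this follows from the choice of $r$. For $\|w\|\ge r$ it holds because the left side is at most $2\operatorname{Lip}(G)\|y\|$. Together with Assumption 3.2(b), the two estimates give

$$\langle F_\lambda(x)-F_\lambda(y),w\rangle\ge\nu\lambda\|w\|^2 .$$

Finally, $x^+-y'=w-\alpha D$, where $\mathbb ED=F_\lambda(x)-F_\lambda(y)+\rho$ and $\mathbb E\|D\|^2\le C(1+\|w\|^2)$. Expand the square and use $2\|\rho\|\|w\|\le\nu\lambda\|w\|^2+\|\rho\|^2/(\nu\lambda)$. ∎

**Part (a).** Let $q=1-\log N/N$ and $\lambda_k=\gamma_k/\alpha=q^k/\log N$. Then $1-q=\alpha\theta$ and $\alpha^2N=\theta^{2p}$. We look for a curve $Y(\lambda)=\sum_{j=1}^pc_j\lambda^j$ with a small defect

$$\rho(\lambda)=\frac{Y(q\lambda)-Y(\lambda)}\alpha+F_\lambda(Y(\lambda)).$$

For $1\le j\le p$, the Taylor coefficient of $\lambda^j$ in $\rho$ is

$$\Big(J_*-\frac{1-q^j}\alpha I\Big)c_j+\Pi_j(c_1,\dots,c_{j-1}).$$

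Here $\Pi_1=G(0)$, and each $\Pi_j$ is a polynomial map determined by the derivatives of $\xi$ and $G$ at $0$.

We have $0\le(1-q^j)/\alpha\le p\theta\to0$. For large $N$ we can therefore choose $c_1,\dots,c_p$ in turn so that all these coefficients vanish. The $c_j$ are bounded uniformly in $N$, and $c_1\to-J_*^{-1}G(0)$. Since $\lambda_0\to0$, Taylor's theorem gives, for large $N$ and $0\le\lambda\le\lambda_0$,

$$\|Y(\lambda)\|\le(a+\eta)\lambda,\qquad\|\rho(\lambda)\|\le C\lambda^{p+1}.$$

By Lemma C.1, $E_k=\mathbb E\|x^k-Y(\lambda_k)\|^2$ satisfies

$$E_{k+1}\le e^{-\nu\gamma_k+C\alpha^2}E_k+C\gamma_k\lambda_k^{2p}+C\alpha^2 .$$

Put $t_k=\lambda_k/\theta$. Then $\gamma_k=t_k-t_{k+1}$, $t_{k+1}\ge t_k/2$ and $t_N\le1$. Unrolling the recursion gives

$$E_N\le Ce^{-\nu t_0}+C\theta^{2p}\sum_{k<N}(t_k-t_{k+1})\,t_k^{2p}e^{-\nu t_{k+1}}+C\alpha^2N .$$

The sum is at most $\int_0^\infty(2t)^{2p}e^{-\nu t/2}\,dt<\infty$. The first term is $O(\theta^{2p})$, because $t_0=1/(\theta\log N)$ grows at least like a power of $N$. Hence $E_N=O(\theta^{2p})$. Since $\|Y(\lambda_N)\|=O(1/N)$, part (a) follows.

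**Part (b).** Take $c\ge1/\nu$, so that $\lambda_k=c(k+1)^{-1/4}$, and let $y_k=-\lambda_kJ_*^{-1}G(0)$. Both $F_{\lambda_k}(y_k)$ and $(y_{k+1}-y_k)/\alpha_k$ are $O(k^{-1/2})$. For large $k$, Lemma C.1 shows that $E_k=\mathbb E\|x^k-y_k\|^2$ satisfies

$$E_{k+1}\le\Big(1-\frac3{4k}\Big)E_k+Ck^{-3/2}.$$

Induction gives $E_k\le C'k^{-1/2}$ for a sufficiently large $C'\ge4C$. Also $\|y_k\|^2=O(k^{-1/2})$. ∎

## D Proof of Theorem 4.4

Identify $x\in\mathbb R^2$ with $z=x_1+\mathrm ix_2$. The payoff $-x_2(ax_1+\zeta)$ has operator $\mathrm i(az+\zeta)$ and Hamiltonian gradient $a(az+\zeta)$.

For $\omega\in[1,2]$ let $\tilde\omega=\sqrt{5-\omega^2}$. Take the four components

$$a=\omega+\chi\tilde\omega,\qquad\zeta=-5\chi/\tilde\omega+\chi',\qquad\chi,\chi'\in\{\pm1\}.$$

Then $\mathbb Ea=\omega$, $\mathbb Ea^2=5$, $a^2\le10$, $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le26$ and $\mathbb Ea\zeta=-5$.

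Start from $z_0=1$. SBCO reads $z_{k+1}=z_k-(\mathrm i\alpha_k+\gamma_ka)(az_k+\zeta)$. With $g_k=5\gamma_k$, the mean $m_k$ and variance $V_k$ of $z_k$ satisfy

$$m_{k+1}=(1-g_k-\mathrm i\omega\alpha_k)m_k+g_k, \tag{13}$$

$$V_{k+1}\ge|1-g_k-\mathrm i\omega\alpha_k|^2V_k+\alpha_k^2+5\gamma_k^2 . \tag{14}$$

In (14) we kept only the conditional variance due to $\chi'$.

**Part (a).** Let $\mathcal E=\max_\omega\mathbb E|z_N|^2$. We may assume $\mathcal E\le N^{-1/2}$, since otherwise there is nothing to prove. Define

$$\Phi_k(s)=\prod_{k<j<N}(1-g_j-s\alpha_j),\qquad\Psi(s)=1-s\sum_{k<N}\alpha_k\Phi_k(s).$$

Solving (13) for $1-m_k$ gives $m_N=\Psi(\mathrm i\omega)$. Thus $|\Psi|\le\sqrt{\mathcal E}$ on the segment $[\mathrm i,2\mathrm i]$.

Let $\Omega=\{\operatorname{Re}s>0,\ |s|<2\}$. Since $g_j\le1$ and $\alpha_j\ge0$, we have $|\Phi_k(s)|\le|\Phi_k(2\mathrm i)|$ on $\overline\Omega$. By (14) with $\omega=2$, $\sum_k\alpha_k^2|\Phi_k(2\mathrm i)|^2\le\mathcal E$. Cauchy–Schwarz now gives

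$$|\Psi(s)-1|\le T|s|\quad\text{on }\overline\Omega,\qquad T:=\max\{1,\sqrt{N\mathcal E}\}.$$

Consider $U(s)=\Psi(s)/(\sqrt2(1+Ts))$. It satisfies $|U|\le1$ on $\overline\Omega$ and $|U|\le\sqrt{\mathcal E}$ on $[\mathrm i,2\mathrm i]$. At $y=1/(2T)$ it satisfies $|U(y)|\ge1/5$.

We apply the two-constants theorem [Ransford, 1995, §4.3]. It states that a function holomorphic in $\Omega$ and continuous on $\overline\Omega$, bounded by $1$ in $\Omega$ and by $\delta$ on a boundary arc, is bounded by $\delta^{u(y)}$ at $y$. Here $u$ is the harmonic measure of the arc.

For the arc $[\mathrm i,2\mathrm i]$, the function $u$ is positive and harmonic in $\Omega$, and it vanishes on the boundary near $0$. Hopf's lemma gives $u(y)\ge c_1y$ on $(0,1]$, with an absolute constant $c_1>0$. Hence

$$\tfrac15\le\mathcal E^{c_1/(4T)}\le N^{-c_1/(8T)},$$

so $T\ge c_1\log N/(8\log5)$. For large $N$ this exceeds $1$, and then $T^2=N\mathcal E$. This proves (a).

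**Part (b).** Suppose that $\mathbb E|z_k|^2\le1/(25\sqrt k)$ for all large $k$. By (14), $g_k\to0$, so $(1-g_k)^2\ge e^{-3g_k}$ for large $k$. Some step-size is nonzero because $z_0=1$, and by (14) $V_k>0$ from then on.

If $\sum_{K\le k<2K}g_k<1/10$ held for all large $K$, then $V_{2K}\ge e^{-0.3}V_K$ for all large $K$. This contradicts $V_K=O(K^{-1/2})$, since $e^{-0.3}>2^{-1/2}$. So there are arbitrarily large $K$ and intervals $I=[K',2K)$, with $K'\ge K$, such that

$$\tfrac1{10}\le\sum_{k\in I}g_k\le\tfrac15 .$$

Sum (13) over $I$ and use $|m_k|\le K^{-1/4}/5$. This gives

$$\frac1{10}\le\Big(2+\frac15+\sum_{k\in I}\alpha_k\Big)\frac{K^{-1/4}}5 .$$

Thus $\sum_{k\in I}\alpha_k\ge K^{1/4}/4$ for large $K$. By (14) and Cauchy–Schwarz,

$$V_{2K}\ge e^{-3/5}\sum_{k\in I}\alpha_k^2\ge\frac1{32\sqrt K}>\frac1{25\sqrt{2K}},$$

a contradiction. ∎

## E Proof of Theorem 5.1

Rescale so that $\mu_{\mathcal H}=1$ and $L=\kappa$.

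**Part (a).** Let $Q=A^\top A\succeq I$, $\delta=\beta\kappa^2$ and

$$P=I+\delta Q^{-1},\qquad\|x\|_P^2=x^\top Px .$$

By the variance formula for minibatches, both $\mathbb E\|(A_v-A)y\|^2$ and $\mathbb E\|(A_v-A)^\top y\|^2$ are at most $\delta\|y\|^2$. Since $AQ^{-1}A^\top=I$ and $P\preceq(1+\delta)I$,

$$\mathbb E\|A_u^\top y\|_P^2\le\big(\kappa^2+\delta+(1+\delta)\delta\big)\|y\|^2\le K\|y\|^2 .$$

Also,

$$\mathbb E\|A_vx\|^2\le\|Ax\|^2+\delta\|x\|^2=x^\top PQx .$$

The estimator $g=\frac12(A_u^\top A_v+A_v^\top A_u)x$ has mean $Qx$. By convexity and the independence of $u$ and $v$,

$$\mathbb E\|g\|_P^2\le\mathbb E\|A_u^\top A_vx\|_P^2\le K\,x^\top PQx .$$

This is (EC) in the $P$-norm. Since $PQ\succeq P$, the step $\gamma=1/K$ gives

$$\mathbb E\|x-\gamma g\|_P^2\le\|x\|_P^2-\gamma\,x^\top PQx\le(1-1/K)\|x\|_P^2 .$$

Iterate and use $I\preceq P\preceq(1+\delta)I$.

**Part (b).** In the notation of Appendix D, take $\xi_j(z)=\mathrm ia_jz$ with $a_j=1+(\kappa-1)\chi_j$, where $\chi\in\{\pm1\}^n$ has sum zero. Put $a_v=\frac1n\sum_jv_ja_j$ and $s=\mathbb Ea_v^2$.

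One step of SCO multiplies $z$ by $1-\mathrm i\alpha_ka_v-\gamma_ka_ua_v$. The mean square of this factor is at least

$$1-2\gamma_k+\gamma_k^2s^2\ge\max\{1-s^{-2},\,1-2\gamma_k\}.$$

It remains to find $\chi$ with $s\ge1+\beta(\kappa-1)^2$. Draw $\chi$ uniformly among sign vectors with sum zero, so that $\mathbb E\chi_j\chi_l=-1/(n-1)$ for $j\ne l$. With $\bar v=\frac1n\sum_jv_j$,

$$\mathbb E_\chi s=\Big(1-\frac{(\kappa-1)^2}{n-1}\Big)\mathbb E\bar v^2+\frac{(\kappa-1)^2}{n(n-1)}\,\mathbb E\|v\|^2 .$$

The first coefficient is nonnegative because $n\ge\kappa^2$, and $\mathbb E\bar v^2\ge1$. Two applications of Cauchy–Schwarz give

$$\mathbb E\|v\|^2\ge\sum_j\frac1{\mathbb P(v_j\ne0)}\ge\frac{n^2}b .$$

Hence $\mathbb E_\chi s\ge1+\beta(\kappa-1)^2$, and some $\chi$ has the required property. ∎

**Remark E.1.** Consider the bilinear game with payoffs $x_2^\top B_jx_1$, where

$$B_j=\begin{pmatrix}1&0\\ \chi_j\kappa/2&\kappa/2\end{pmatrix}$$

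and the signs $\chi_j$ sum to zero. At $x_1=(1,0)$, $x_2=0$ we have $\mathcal H=1/2$. The second coordinate of the two-batch estimator there has mean square $\beta\kappa^4/32$. So the Euclidean expected smoothness constant is at least $\beta\kappa^4/32$. Rates stated in terms of this constant cannot give a total complexity below order $\kappa^4$ for $b\le n/2$.

## F More Related Work

**Double sampling.** The need for two independent samples is familiar from residual gradient methods [Baird, 1995]. A standard alternative there is to maintain an auxiliary vector [Sutton et al., 2008].

Stochastic extragradient raises the same choice between one sample and two. With independent samples, Hsieh et al. [2020] prove last-iterate rates $O(1/k)$ for affine problems and $O(k^{-1/3})$ under an error bound. With a shared sample, Li et al. [2022] treat bilinear games by averaging and restarting. Yoon and Loizou [2026] show that the shared-sample method can diverge on monotone problems even with two step-size scales.

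**Vanishing weights.** Regularization with a slowly vanishing weight is classical for stochastic variational inequalities [Koshal et al., 2013], and the proof of Theorem 4.3(b) is of that type. Roth et al. [2017] anneal a gradient penalty geometrically when training GANs. Ge et al. [2019] show that geometric decay and a known horizon improve the last iterate of SGD for least squares.

**Adiabatic theory.** The principle that slow, smooth switching hardly excites an oscillator comes from mechanics. Appendix C adapts the all-orders expansions of Lenard [1959]. Appendix B combines continuation to complex time [Dykhne, 1962] with iterated Cauchy estimates, as in Neishtadt [1984]. The additional ingredient is inequality (9): the biased Hamiltonian term stays dissipative when its weight is complex. This makes the exponent in (12) independent of $\kappa$, which is what yields the complexity $\tilde O(\kappa^2)$.
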